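# A Short Proof of the Convergence Criterion for Imprecise Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract**

The limit behaviour of an imprecise Markov chain is studied through the iterates of its upper transition operator. De Bock, Erreygers and Persiau have characterised, in terms of accessibility and lower reachability, the upper transition operators on a finite state space whose iterates converge for every real function. We give a short proof of both directions of their theorem, without additional assumptions. It rests on the observation that each of the nested classes in their decomposition of the state space is the set of maximisers of a fixed point of the operator. The proof uses only the defining axioms and elementary facts about bounded sequences. In particular, it needs neither the periodicity theorem for non-expansive maps nor a bound on the exponent of a primitive matrix.

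## 1 INTRODUCTION

Imprecise Markov chains [De Cooman et al., 2009, Škulj, 2009] model processes whose transition probabilities are only known to lie in given sets. The role of the transition matrix is then played by a sublinear map, the upper transition operator, and a basic question is when the iterates of this operator converge. Hermans and De Cooman [2012] determined when they always converge to a constant. For limits that need not be constant, De Bock et al. [2025] found a sufficient condition, and De Bock et al. [2026, Theorem 12] found one that is necessary and sufficient for every upper transition operator on a finite state space. Our contribution is a simpler proof of this last result, which appears below as Theorem 8.

The original proof, the only one we know of, passes through more than a dozen lemmas and imports three further results: the asymptotic periodicity of bounded orbits of sup-norm non-expansive maps [Sine, 1990], a lemma about the resulting limit cycles [De Bock et al., 2025, Lemma 4.4], and Wielandt's bound for primitive matrices [Brualdi and Ryser, 1991]. Ours imports none of these and cites none of the original lemmas as a step. Its main tool is Lemma 5, which says that below a suitable fixed point, the operator propagates positivity exactly as the accessibility graph does. This one fact shows that the decomposition is well defined, and it drives both necessity and sufficiency.

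Section 2 recalls upper transition operators, and Section 3 defines convergence, accessibility and lower reachability. In Section 4 we bring in fixed points, state the theorem, and explain what our argument owes to earlier work. Complete proofs are in the Supplementary Material, which follows the references.

## 2 IMPRECISE MARKOV CHAINS

Let $\mathcal X$ be a non-empty finite *state space*, and call its non-empty subsets *classes*. We write $\mathbb I_A$ for the indicator of $A\subseteq\mathcal X$, abbreviate $\mathbb I_{\{y\}}$ to $\mathbb I_y$, and let $\mathbb N:=\{1,2,\dots\}$. Inequalities and limits of functions are pointwise, and $\min_C f$ is the minimum of $f$ over the class $C$.

An imprecise Markov chain assigns to each state $x$ a non-empty set $\mathcal Q^x$ of transition mass functions. Its upper one-step expectations $\overline Tf(x):=\sup\{\mathrm E_q(f):q\in\mathcal Q^x\}$ define an operator of the following type.

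**Definition 1.** A map $\overline T\colon\mathbb R^{\mathcal X}\to\mathbb R^{\mathcal X}$ is an *upper transition operator* if, for all $f,g\in\mathbb R^{\mathcal X}$ and $\lambda\ge0$,

- **T1.** $\overline Tf\le\max f$;
- **T2.** $\overline T(f+g)\le\overline Tf+\overline Tg$;
- **T3.** $\overline T(\lambda f)=\lambda\overline Tf$.

From now on, $\overline T$ is an arbitrary such operator. It has the following standard properties:

- **T4.** $\overline Tf-\overline Tg\le\overline T(f-g)\le\max(f-g)$;
- **T5.** if $f\le g$, then $\overline Tf\le\overline Tg$;
- **T6.** $\overline T(\mu+f)=\mu+\overline Tf$ for all $\mu\in\mathbb R$;
- **T7.** $\min f\le\overline Tf\le\max f$.

Indeed, (T4) follows from (T2) and (T1), and the others follow from (T4) and $\overline T0=0$. By (T4), $\overline T$ is continuous, and by (T7), every sequence $(\overline T^nf)_{n\in\mathbb N}$ is bounded. Each power $\overline T^n$ satisfies (T1)–(T7) as well. The conjugate lower transition operator is $\underline Tf:=-\overline T(-f)$, so that $\underline T^nf=-\overline T^n(-f)$.

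**Example 1.** We reuse the running example of De Bock et al. [2026]. Here $\mathcal X=\{\mathsf R,\mathsf G,\mathsf B\}$, $\overline Tf(\mathsf R)=f(\mathsf R)$, $\overline Tf(\mathsf B)=\max\{f(\mathsf R),f(\mathsf G)\}$ and

$$\overline Tf(\mathsf G)=\max\Big\{f(\mathsf R),\ \max_{0\le\epsilon\le1/2}\big[\epsilon^2f(\mathsf R)+\epsilon f(\mathsf G)+(1-\epsilon-\epsilon^2)f(\mathsf B)\big]\Big\}.$$

## 3 CONVERGENCE

**Definition 2.** The operator $\overline T$ is *convergent on* a class $C$ if $(\overline T^nf(x))_{n\in\mathbb N}$ converges for all $f\in\mathbb R^{\mathcal X}$ and $x\in C$. It is *convergent* if it is convergent on $\mathcal X$.

The criterion for convergence involves two notions, for which we follow De Bock et al. [2026, Sections 3 and 4.1].

### 3.1 ACCESSIBILITY AND REGULARITY

For a class $A$, states $x,y\in A$ and $n\in\mathbb N$, let

$$x\xrightarrow{A,n}y\quad\Leftrightarrow\quad\overline T^n(\mathbb I_y-\alpha\mathbb I_{A^c})(x)>0\ \text{ for all }\alpha>0.\tag{1}$$

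By (T5), the expression on the right is non-increasing in $\alpha$, so only large values of $\alpha$ matter. Let $\mathcal G_A$ be the directed graph on $A$ that has an edge from $x$ to $y$ whenever $x\xrightarrow{A,1}y$. Paths in this graph may revisit states, and their length is their number of edges.

We say that $x$ *has access to* $y$ if $x=y$ or $x\xrightarrow{A,n}y$ for some $n\in\mathbb N$. A class $C\subseteq A$ is *$A$-closed* if none of its states has access to a state in $A\setminus C$. Paths that start in such a class stay in it. If moreover all states of $C$ have access to each other, then $C$ is an *$A$-maximal communication class*. When access is transitive, as it will be for all classes $A$ that we use, these are the usual undominated classes of mutually accessible states, and there is at least one. Such a class $C$ is *$A$-regular* if there is an $N\in\mathbb N$ such that $x\xrightarrow{A,n}y$ for all $x,y\in C$ and $n\ge N$.

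### 3.2 LOWER REACHABILITY

A set $B\subseteq\mathcal X$ is *lower reachable* from $x$ if $\underline T^n\mathbb I_B(x)>0$ for some $n\in\mathbb N$. Since $\underline T^n\mathbb I_B\ge0$, the states outside $B$ from which $B$ is not lower reachable make up the set

$$U(B):=\{x\in\mathcal X:\underline T^n\mathbb I_B(x)=0\text{ for all }n\ge0\}.$$

By (T5), $B\subseteq B'$ implies $U(B')\subseteq U(B)$. All that we need to know about this set is that it can be detected by functions other than indicators.

**Lemma 3.** *Let $g\in\mathbb R^{\mathcal X}$ and $c\in\mathbb R$ satisfy $g\le c$, and let $B:=\{x\in\mathcal X:g(x)<c\}$. Then*

$$U(B)=\{x\in\mathcal X:\overline T^ng(x)=c\text{ for all }n\ge0\}.$$

**Example 2.** In the running example, the only $\mathcal X$-maximal communication class is $\{\mathsf R\}$, and it is $\mathcal X$-regular. Since $\overline T\mathbb I_{\{\mathsf G,\mathsf B\}}=\mathbb I_{\{\mathsf G,\mathsf B\}}$, Lemma 3 gives $U(\{\mathsf R\})=\{\mathsf G,\mathsf B\}$. The edges of $\mathcal G_{\{\mathsf G,\mathsf B\}}$ are $\mathsf B\to\mathsf G$, $\mathsf G\to\mathsf B$ and $\mathsf G\to\mathsf G$. The loop is present because, for every $\alpha>0$, we have $\epsilon-\alpha\epsilon^2>0$ for small $\epsilon>0$.

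## 4 THE NECESSARY AND SUFFICIENT CONDITION

The awkward feature of (1) is the quantifier over $\alpha$: the penalty that is needed to rule out access in $n$ steps might grow with $n$. This difficulty disappears if the penalty is imposed by a *fixed point*, that is, a function $v$ with $\overline Tv=v$, because a bound $g\le v$ survives any number of iterations.

### 4.1 ACCESSIBILITY THROUGH FIXED POINTS

**Definition 4.** A class is a *peak* if it is the set of maximisers of some fixed point of $\overline T$.

Constant functions are fixed points, so $\mathcal X$ is a peak.

**Lemma 5.** *For every peak $A$ there is a fixed point $v$, with $v=1$ on $A$ and $v<0$ on $A^c$, such that the set*

$$\mathcal K:=\{g\in\mathbb R^{\mathcal X}:g\le v\text{ on }\mathcal X\text{ and }g\ge0\text{ on }A\}$$

*has the following property. For all $g\in\mathcal K$, $n\in\mathbb N$ and $x\in A$, we have $\overline T^ng(x)\ge0$, with strict inequality if and only if $\mathcal G_A$ has a path of length $n$ from $x$ to a state $y$ with $g(y)>0$.*

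**Example 3.** For the peak $A=\{\mathsf G,\mathsf B\}$ we can take $v=(-2,1,1)$, with values listed in the order $\mathsf R,\mathsf G,\mathsf B$. For $g=(-2,0,1)$ we get $\overline Tg=(-2,1,0)$ and $\overline T^2g=(-2,\tfrac18,1)$. Correspondingly, only $\mathsf G$ has a path of length one to $\mathsf B$, while both $\mathsf G$ and $\mathsf B$ have one of length two.

The next two results come from particular choices of $g$ in Lemma 5.

**Corollary 6.** *Let $A$ be a peak. Then every state of $\mathcal G_A$ has an outgoing edge, and for all $x,y\in A$ and $n\in\mathbb N$, $x\xrightarrow{A,n}y$ if and only if $\mathcal G_A$ has a path of length $n$ from $x$ to $y$. In particular, access is transitive.*

**Lemma 7.** *Let $A$ be a peak, $v$ as in Lemma 5, and $C$ an $A$-closed class. Then*

(i) *$\overline T^n(v-\mathbb I_C)=0$ on $C$ for all $n\in\mathbb N$;*

(ii) *$U(A^c\cup C)$ is either empty or a peak.*

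### 4.2 STATING THE CONDITION

The decomposition of De Bock et al. [2026, Section 4.2] starts from $A_1:=\mathcal X$. Given a non-empty $A_k$, let $\mathcal X^k_{\mathrm m}$ be the union of the $A_k$-maximal communication classes, and let

$$A_{k+1}:=U\big(A_k^c\cup\mathcal X^k_{\mathrm m}\big).\tag{2}$$

In their notation, $A_{k+1}$ is $\mathcal X^k_{\mathrm f}$.

If $A_k$ is a peak, then access is transitive by Corollary 6, so $\mathcal X^k_{\mathrm m}$ is non-empty. It is also $A_k$-closed, being a union of $A_k$-closed classes. Hence $A_{k+1}$ is a proper subset of $A_k$, and by Lemma 7 it is empty or a peak. It follows by induction that the construction ends with $A_{d+1}=\emptyset$ for some $d\le|\mathcal X|$, and that *$A_1,\dots,A_d$ are all peaks*.

**Theorem 8** (De Bock et al., 2026, Theorem 12)**.** *An upper transition operator on a finite state space is convergent if and only if, for each $k\in\{1,\dots,d\}$, every $A_k$-maximal communication class is $A_k$-regular.*

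For sufficiency, Lemma 5 shows that the minimum of $\overline T^nf$ over a regular class never decreases, and that it can only settle if the iterates flatten out on that class. Convergence then spreads to all states, because a state where $\limsup_n\overline T^nf-\liminf_n\overline T^nf$ has a positive maximum would belong to every $A_k$. For necessity, we use the functions $\mathbb I_y-\beta\mathbb I_{A_k^c}$ with $y\in A_k$ and one fixed large $\beta$. At any state of $A_k$, their iterates sum to at least one. One of them therefore has a positive limit there, and Lemma 5 turns this into paths of all large lengths.

**Example 4.** In the running example, $A_2=\{\mathsf G,\mathsf B\}$ and $d=2$. The graph $\mathcal G_{A_2}$ is strongly connected and has a loop, so $A_2$ is itself an $A_2$-regular maximal communication class. As $\{\mathsf R\}$ is $A_1$-regular, $\overline T$ is convergent.

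### 4.3 RELATION TO EARLIER WORK

The theorem, the relation (1) and the decomposition (2) are due to De Bock et al. [2026], and several of our estimates descend from theirs. Corollary 6 is their Lemmas 7 and 8 in the case of peaks, and the one-step estimates in our Lemma 5 resemble those in their proofs. Inequality (4) below is a qualitative form of their Lemma 17, and the pigeonhole step in Proposition 11 occurs in their Lemma 23. Closest to our main idea is their Lemma 24, which bounds $\underline T^n\mathbb I_{A_k^c}$ away from zero on $A_k^c$, uniformly in $n$. They prove it by a nested induction and use it for necessity only. We encode this uniformity in a fixed point and make it the invariant of the whole construction. The induction step then becomes a monotone limit, and a single penalty serves for all $n$, which removes the need for Wielandt's bound.

The remaining devices are classical. Monotone limits of iterates and maximum principles are tools of Akian and Gaubert [2003], whose Theorem 1.1 implies that $(\overline T^{cn}f)_{n\in\mathbb N}$ converges when $c$ is the cyclicity of their critical graph. That result does not characterise convergence, as $c=2$ in the running example. Tracking the minimum of the iterates is the textbook approach to regular Markov chains [Kemeny and Snell, 1960], and arguing through accumulation points is standard in nonlinear settings; see for instance Li and Münch [2024]. Comparing the upper and lower limits of the iterates is familiar from undiscounted value iteration [Schweitzer and Federgruen, 1977]. Here these devices replace the limit cycles and the auxiliary operator of the original sufficiency proof.

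---

# Supplementary Material

Appendix A deals with lower reachability, Appendix B with peaks, and Appendix C with Theorem 8.

## A PROOF REGARDING LOWER REACHABILITY

*Proof of Lemma 3.* Since $\mathcal X$ is finite, there are $a,b>0$ with $c-b\mathbb I_B\le g\le c-a\mathbb I_B$. By (T3), (T5) and (T6),

$$c-b\,\underline T^n\mathbb I_B\le\overline T^ng\le c-a\,\underline T^n\mathbb I_B\quad\text{for all }n\ge0.$$

As $\underline T^n\mathbb I_B\ge0$, it follows that $\overline T^ng(x)=c$ if and only if $\underline T^n\mathbb I_B(x)=0$. ∎

## B PROOFS REGARDING PEAKS

*Proof of Lemma 5.* Let $w$ be a fixed point whose set of maximisers is $A$. By (T3) and (T6), $\mu+\lambda w$ is a fixed point for all $\mu\in\mathbb R$ and $\lambda\ge0$. In particular, we may assume that $w=0$ on $A$ and $w<0$ on $A^c$. Since there are finitely many pairs of states, (1) and (T5) provide a single $\alpha>0$ such that

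$$\overline T(\mathbb I_y-\alpha\mathbb I_{A^c})(x)\le0\quad\text{for all }x,y\in A\text{ without an edge from }x\text{ to }y.\tag{3}$$

Let $v:=1+\lambda w$, with $\lambda>0$ so large that $v\le-\alpha|A|$ on $A^c$.

Take any $g\in\mathcal K$. For large $\kappa>0$ we have $\kappa w\le g\le v$. Both bounds are fixed points, so $\kappa w\le\overline Tg\le v$, whence $\overline Tg\in\mathcal K$. Thus all iterates of $g$ lie in $\mathcal K$, and are non-negative on $A$.

Now fix $x\in A$ and let $S:=\{y\in A:g(y)>0\}$. If $x$ has an edge to some $y\in S$, we use that

$$g\ge g(y)\,(\mathbb I_y-\beta\mathbb I_{A^c})\quad\text{for large }\beta>0,$$

which gives $\overline Tg(x)>0$ by (T5), (T3) and (1). If $x$ has no such edge, we use that

$$g\le\sum_{y\in S}(\mathbb I_y-\alpha\mathbb I_{A^c}),$$

which holds because $g\le1$ on $S$, $g=0$ on $A\setminus S$ and $g\le-\alpha|A|$ on $A^c$. This gives $\overline Tg(x)\le0$ by (T5), (T2) and (3).

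This settles the case $n=1$. Applied to $\overline T^ng\in\mathcal K$, that case says that $\overline T^{n+1}g(x)>0$ if and only if $x$ has an edge to some $z\in A$ with $\overline T^ng(z)>0$. The general case follows by induction. ∎

*Proof of Corollary 6.* Since $v\in\mathcal K$ and $\overline Tv=1$ on $A$, Lemma 5 gives every state an outgoing edge. For all sufficiently large $\alpha$, the function $\mathbb I_y-\alpha\mathbb I_{A^c}$ lies in $\mathcal K$, and it is positive only at $y$. For each such $\alpha$, Lemma 5 says that the inequality in (1) holds if and only if there is a path of length $n$ from $x$ to $y$. Only large $\alpha$ matter in (1), so this proves the equivalence. Transitivity follows by concatenating paths. ∎

*Proof of Lemma 7.* The function $h:=v-\mathbb I_C$ lies in $\mathcal K$ and vanishes on $C$. Paths that start in $C$ stay in $C$, so Lemma 5 gives (i).

In particular, $\overline Th=h$ on $C$, while $\overline Th\le\overline Tv=v=h$ on $C^c$. So $\overline Th\le h$, and by (T5) the bounded sequence $(\overline T^nh)_{n\ge0}$ is non-increasing. Its limit $h_\infty\le h\le1$ is a fixed point, because $\overline T$ is continuous. Since $h<1$ precisely on $A^c\cup C$, Lemma 3 gives

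$$U(A^c\cup C)=\{x:\overline T^nh(x)=1\text{ for all }n\ge0\}=\{x:h_\infty(x)=1\}.$$

If this set is not empty, it is the set of maximisers of $h_\infty$. ∎

## C PROOF FOR THEOREM 8

Recall from Section 4.2 that $A_1,\dots,A_d$ are peaks.

### C.1 SUFFICIENCY

**Proposition 9.** *Let $A$ be a peak and $C$ an $A$-maximal communication class. If $C$ is $A$-regular, then $\overline T$ is convergent on $C$.*

*Proof.* By regularity and Corollary 6, there is an $N\in\mathbb N$ such that $\mathcal G_A$ has a path of length $N$ from any state of $C$ to any state of $C$. We claim that for all $g\in\mathbb R^{\mathcal X}$ and $n\in\mathbb N$,

$$\min\nolimits_C\overline T^ng\ge\min\nolimits_Cg,\quad\text{strictly if }n=N\text{ and }g\text{ is not constant on }C.\tag{4}$$

By (T6), we may assume that $\min_Cg=0$. With $v$ and $\mathcal K$ as in Lemma 5, let $h:=v-\mathbb I_C$, which equals $0$ on $C$ and $1$ on $A\setminus C$. Take $\lambda>0$ so large that $g+\lambda h\ge0$ on $A$. Then $g':=\min\{g+\lambda h,v\}$ lies in $\mathcal K$, and by (T5), (T2), (T3) and Lemma 7(i),

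$$\overline T^ng'\le\overline T^ng+\lambda\overline T^nh=\overline T^ng\quad\text{on }C.$$

By Lemma 5, the left-hand side is non-negative on $C$. If $g$ is not constant on $C$, then $g'(y)=\min\{g(y),1\}>0$ for some $y\in C$, and Lemma 5 gives $\overline T^Ng'>0$ on $C$. This proves (4).

Now fix $f\in\mathbb R^{\mathcal X}$. By (4), the bounded sequence $m_n:=\min_C\overline T^nf$ is non-decreasing, so it has a limit $m$. If $g=\lim_j\overline T^{n_j}f$ is any accumulation point of the iterates, then by continuity

$$\min\nolimits_Cg=\lim_jm_{n_j}=m=\lim_jm_{n_j+N}=\min\nolimits_C\overline T^Ng.$$

By (4), $g$ is constant on $C$, and hence equal to $m$ there. The iterates are bounded and all their accumulation points equal $m$ on $C$, so $\overline T^nf\to m$ on $C$. ∎

**Proposition 10.** *Let $f\in\mathbb R^{\mathcal X}$. If $(\overline T^nf)_{n\in\mathbb N}$ converges on $\mathcal X^1_{\mathrm m}\cup\dots\cup\mathcal X^d_{\mathrm m}$, then it converges on $\mathcal X$.*

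*Proof.* Let $u:=\limsup_n\overline T^nf$, $\ell:=\liminf_n\overline T^nf$ and $g:=u-\ell\ge0$. Fix $\epsilon>0$. As $\mathcal X$ is finite, for all large $n$ we have $\ell-\epsilon\le\overline T^nf\le u+\epsilon$, and therefore

$$\overline T\ell-\epsilon\le\overline T^{n+1}f\le\overline Tu+\epsilon.$$

Letting $n\to\infty$ and then $\epsilon\to0$, we find that $\overline T\ell\le\ell$ and $u\le\overline Tu$. By (T4),

$$g\le\overline Tu-\overline T\ell\le\overline Tg.$$

Let $c:=\max g$, and let $F$ be the non-empty set on which $g=c$. By (T5) and (T1), $g\le\overline T^ng\le c$ for all $n\ge0$, so Lemma 3 gives $F\subseteq U(F^c)$.

Suppose that $c>0$. Then $F$ is disjoint from every $\mathcal X^k_{\mathrm m}$, because $g$ vanishes there. If $F\subseteq A_k$ for some $k\le d$, we thus have $A_k^c\cup\mathcal X^k_{\mathrm m}\subseteq F^c$, whence

$$F\subseteq U(F^c)\subseteq U\big(A_k^c\cup\mathcal X^k_{\mathrm m}\big)=A_{k+1}.$$

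Starting from $F\subseteq A_1=\mathcal X$, we arrive at $F\subseteq A_{d+1}=\emptyset$, a contradiction. So $c=0$, that is, $u=\ell$. ∎

### C.2 NECESSITY

**Proposition 11.** *Let $A$ be a peak and $C$ an $A$-maximal communication class. If $\overline T$ is convergent on $C$, then $C$ is $A$-regular.*

*Proof.* With $v$ and $\mathcal K$ as in Lemma 5, choose $\beta>0$ such that $-\beta\le v$. Then $g_y:=\mathbb I_y-\beta\mathbb I_{A^c}$ lies in $\mathcal K$ for every $y\in A$. So does $-1+\sum_{y\in A}g_y$, which equals $0$ on $A$ and $-1-\beta|A|$ on $A^c$. Fix $x\in C$. By Lemma 5, (T6) and (T2),

$$1\le\overline T^n\Big(\sum_{y\in A}g_y\Big)(x)\le\sum_{y\in A}\overline T^ng_y(x)\quad\text{for all }n\in\mathbb N.$$

Each term on the right converges, so at least one has a positive limit. By Lemma 5, there are thus $y\in A$ and $N\in\mathbb N$ such that $\mathcal G_A$ has a path from $x$ to $y$ of every length $n\ge N$. Since $C$ is $A$-closed, $y\in C$.

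Now take any $x',y'\in C$. By Corollary 6, there are paths, possibly of length zero, from $x'$ to $x$ and from $y$ to $y'$, and the shortest ones have length less than $|A|$. Concatenation gives a path from $x'$ to $y'$ of every length $n\ge N+2|A|$. By Corollary 6 again, $C$ is $A$-regular. ∎

*Proof of Theorem 8.* If the condition holds, then $\overline T$ is convergent on every $\mathcal X^k_{\mathrm m}$ by Proposition 9, and hence on $\mathcal X$ by Proposition 10. Conversely, if $\overline T$ is convergent, then Proposition 11 with $A=A_k$ shows that every $A_k$-maximal communication class is $A_k$-regular. ∎
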